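\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem*{cit}{}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sw}{P_{\rm SW}}
\newcommand{\hb}{P_{\rm HB}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\conn}[1]{\overset{#1}{\longleftrightarrow}}

\title{Polylogarithmic relaxation of Swendsen--Wang dynamics\\ for the critical Ising model with free boundary\\ in high dimensions}
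\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We prove that the Swendsen--Wang (SW) dynamics for the zero-field Ising model has spectral gap at least $c(d)\,\beta/\log^4 n$ on every $n$-vertex subgraph of $\Z^d$, $d\ge200$, at every inverse temperature $0<\beta\le\beta_c$. The critical point is included. Hence, in these dimensions, the dynamic critical exponent of SW on boxes with free boundary condition is zero, while the heat-bath dynamics needs polynomially many sweeps to relax. For $d\ge11$ we obtain the same rate of relaxation for all bounded observables, up to an arbitrarily small inverse-polynomial error.

The proof rests on two results for the Ising model on arbitrary graphs. One is a Poincar\'e inequality for SW with a weight that measures the thickness of the clusters. The other turns a local logarithmic Sobolev inequality for single-spin dynamics into a bound on the mass of slow SW eigenfunctions on rare events.
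\end{abstract}

\section{Introduction and results}

We consider the \emph{Ising model} without external field at inverse temperature $\beta>0$ on a finite graph $G=(V,E)$ with $n$ vertices. This is the probability measure
\[
\pi(\sigma)\;\propto\;e^{\beta|E(\sigma)|},\qquad \sigma\in\{-1,1\}^V,
\]
where $E(\sigma)$ is the set of monochromatic edges. Two Markov chains are in common use for sampling from $\pi$. The \emph{heat-bath (HB) dynamics} resamples the color of one random vertex, and $n$ of its steps form a \emph{sweep}. The \emph{Swendsen--Wang (SW) dynamics} \cite{SW} keeps each edge of $E(\sigma)$ with probability $p=1-e^{-\beta}$ and gives an independent uniform color to each component of the resulting edge set $A$. We write $\hb$ and $\sw$ for the transition matrices and $\lambda(\cdot)$ for the spectral gap.

The SW dynamics was designed to reduce \emph{critical slowing down}. On a box in $\Z^d$ of side length $L$, at the critical inverse temperature $\beta_c$, one expects $\lambda(\sw)=L^{-z+o(1)}$, and $z$ is called the \emph{dynamic critical exponent}. We show that, in high dimensions and with free boundary condition, SW removes the power-law slowdown altogether.

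Let us first describe what is known. Ullrich \cite{U} proved $\lambda(\sw)\ge c\,\lambda(\hb)$ on graphs of bounded degree, and conjectured that the right hand side can be multiplied by $n$. This was confirmed by Blanca, Gheissari, Park and Zhang \cite{BGPZ}. On boxes at fixed $\beta<\beta_c$ the gap of SW is of order one, by Blanca, Caputo, Sinclair and Vigoda \cite{BCSV} together with the spatial mixing theorem of Ding, Song and Sun \cite{DSS}. At $\beta_c$ and for $d\ge5$, the comparison with HB and the work of Bauerschmidt and Dagallier \cite{BD} give $\lambda(\sw)\ge L^{-C}$. Polynomial bounds on all graphs follow from Ullrich's comparison with single-bond dynamics and the results of Guo and Jerrum \cite{GuoJ} or Feng, Guo and Zhang \cite{FGZ}.

Neither comparison can yield $z=0$. The first cannot since HB itself is slow at $\beta_c$, and the second since it loses a factor $|E|$. Moreover, the available evidence pointed to a positive exponent in high dimensions. Mean-field arguments suggest $z=1$, see \cite{RTK} and the discussion in \cite{OS}. The critical mixing time on the complete graph is of order $n^{1/4}$ \cite{LNNP}, and the critical gap on certain cubic graphs is $O(n^{-1/8})$ \cite{Miao}.

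Our main result is the following. The dimension $200$ is not optimized.

\begin{cit}[Theorem~\ref{th:main}]
Let $d\ge200$. There is $c=c(d)>0$ such that the SW dynamics for the Ising model on any subgraph of $\Z^d$ with $n\ge2$ vertices satisfies
\[
\lambda(\sw)\;\ge\;\frac{c\,\beta}{\log^4 n}\qquad\text{for all } 0<\beta\le\beta_c .
\]
\end{cit}

Thus the dynamics relaxes in polylogarithmic time although the correlations of the model are not even summable. In particular, the comparison inequalities of \cite{U,BGPZ} are far from equalities at the critical point.

\begin{cit}[Corollary~\ref{coro:box}]
Let $d\ge200$. On the box $\{1,\dots,L\}^d$ with free boundary condition at $\beta=\beta_c$ we have $z=0$, and there is $c=c(d)>0$ such that
\[
\lambda(\sw)\;\ge\;\frac{c\,L}{\log^4L}\;n\,\lambda(\hb),\qquad n=L^d,\ L\ge2 .
\]
\end{cit}

Much lower dimensions suffice if one disregards events of very small probability. For $d\ge11$, on the same graphs and at the same temperatures, the autocorrelations of every observable bounded by one decay at rate $c\beta/\log^4n$ until they reach $n^{-k}$, for any fixed $k$ (Theorem~\ref{th:weak}).

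These results follow from two theorems on general graphs. Let $\Gamma$ be the two-point function of $\pi$ and put
\begin{equation}\label{eq:W}
g(u,v)=\sum_{z\in V}\Gamma(u,z)\Gamma(z,v),\qquad B=\max_{u\in V}g(u,u),\qquad
W(A)=\max_{y\in V}\sum_{u:\,u\conn{A}y}g(u,y),
\end{equation}
where $u\conn{A}y$ means that $u$ and $y$ are connected in $(V,A)$. Theorem~\ref{th:poincare} states that
\[
\Var_\pi(f)\;\le\;C\,B\log^3 n\;\,\E\bigl[W(A)^2\Var(f\mid A)\bigr],
\]
with $C$ depending only on $\beta$ and the maximum degree. Without the weight $W(A)^2$, the expectation is the Dirichlet form of SW. In high dimensions $B$ is bounded, and $W(A)$ is small unless some cluster is much thicker than a typical critical cluster. Such clusters are rare, but an eigenfunction could be concentrated on them. Theorem~\ref{th:rare} excludes this by a comparison with single-spin dynamics.

All our results on $\Z^d$ concern subgraphs of the lattice, that is, free boundary conditions. We prove nothing for tori, for plus boundary conditions or for $\beta>\beta_c$. We also do not claim a polylogarithmic mixing time from the worst initial state.

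\section{Detailed introduction}

This section fixes the notation and collects the known results that we use. Graphs are simple unless stated otherwise, $m=|E|$, and $\Delta\ge1$ is an upper bound on the degrees. We write $A\cup e$ for $A\cup\{e\}$ and $\ominus$ for the symmetric difference. In particular, $u\ominus v$ equals $\{u,v\}$ for distinct vertices $u,v$, and is empty for $u=v$.

\subsection{The models}

The \emph{random-cluster measure} is $\mu(A)\propto(\frac{p}{1-p})^{|A|}2^{c(A)}$, $A\subset E$, where $c(A)$ is the number of components of $(V,A)$. The measure
\[
\nu(\sigma,A)\;\propto\;\Bigl(\frac{p}{1-p}\Bigr)^{|A|}\,\ind\bigl(A\subset E(\sigma)\bigr)
\]
of Edwards and Sokal \cite{ES} has marginals $\pi$ and $\mu$. Its conditional distributions are the two halves of a SW step.

We also need the \emph{even subgraph model}. Put $x=\tanh(\beta/2)=p/(2-p)$. For $\theta\subset E$ let $\partial\theta$ be the set of vertices of odd degree in $\theta$, and call $\theta$ \emph{even} if $\partial\theta=\varnothing$. For $H\subset E$ define
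\[
Z_H(u,v)=\sum_{\theta\subset H:\ \partial\theta=u\ominus v}x^{|\theta|},\qquad Z_H=Z_H(u,u).
\]
We write $\P_H$ and $\E_H$ for the measure that gives mass $x^{|\eta|}/Z_H$ to each even $\eta\subset H$. By the high-temperature expansion, $Z_H(u,v)/Z_H$ is the two-point function of the Ising model on $(V,H)$. Griffiths' inequality therefore gives
\begin{equation}\label{eq:griffiths}
Z_H(u,v)\;\le\;\Gamma(u,v)\,Z_H,\qquad\text{where }\ \Gamma(u,v)=\sum_\sigma\pi(\sigma)\sigma_u\sigma_v\le1 .
\end{equation}
Note that $\Gamma\le g\le n$, that $1\le W(A)\le n^2$, and that $W$ is increasing in $A$.

Throughout, $\xi$ is a random subset of $E$ that contains each edge independently with probability $x$. The next lemma is the coupling of Grimmett and Janson \cite{GrJ}, together with its version for two sources, see \cite{GuoJ,FGZ}.

\begin{lemma}\label{lemma:switch}
If $\eta\sim\P_E$ is independent of $\xi$, then $\eta\cup\xi\sim\mu$. Moreover, for $H\subset E$, $u,v\in V$, $\xi_H=\xi\cap H$ and every function $\varphi$,
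\[
\sum_{\substack{\theta\subset H\\ \partial\theta=u\ominus v}}x^{|\theta|}\,\E\,\varphi(\theta\cup\xi_H)
=\sum_{\substack{\eta\subset H\\ \partial\eta=\varnothing}}x^{|\eta|}\,
\E\Bigl[\varphi(\eta\cup\xi_H)\,\ind\bigl(u\conn{\eta\cup\xi_H}v\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
For $\theta\subset A\subset H$ we have $x^{|\theta|}\P(\theta\cup\xi_H=A)=x^{|A|}(1-x)^{|H\setminus A|}$. The number of $\theta\subset A$ with $\partial\theta=u\ominus v$ is $2^{|A|-n+c(A)}$ if $u\conn{A}v$, and zero otherwise. This proves the identity. The first claim follows since $2x/(1-x)=p/(1-p)$.
\end{proof}

\subsection{The dynamics}

Let $(\sigma,A)\sim\nu$. For a function $f$ of the spins put
\[
h(A)=\E[f(\sigma)\mid A]\qquad\text{and}\qquad \VV(A)=\Var(f(\sigma)\mid A).
\]
Then $\sw f(\sigma)=\E[h(A)\mid\sigma]$. Hence $\langle f,\sw f\rangle_\pi=\E\,h(A)^2$, all eigenvalues of $\sw$ are non-negative, and
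\begin{equation}\label{eq:dirichlet}
\langle f,(I-\sw)f\rangle_\pi\;=\;\E\,\VV(A).
\end{equation}
The second largest eigenvalue of $\sw$ is $1-\lambda(\sw)$.

Let $\sigma^v$ be the configuration $\sigma$ with the spin at $v$ reversed. We say that a measure on the spins in $\Lambda\subset V$ satisfies the \emph{logarithmic Sobolev inequality} with constant $S$ if
\begin{equation}\label{eq:LSI}
\Ent(\varphi^2):=\E\Bigl[\varphi^2\log\frac{\varphi^2}{\E\varphi^2}\Bigr]\;\le\;S\sum_{v\in\Lambda}\E\bigl(\varphi(\sigma^v)-\varphi(\sigma)\bigr)^2\qquad\text{for all }\varphi .
\end{equation}

\subsection{Known results}

An external field $(t_v)$ multiplies the weight of $\sigma$ by $\exp(\sum_v t_v\sigma_v)$. We use the classical correlation inequalities. For non-negative fields, one- and two-point functions increase with the couplings and the fields (Griffiths), and the covariance of two spins decreases with the fields (GHS \cite{GHS}). Increasing events are positively correlated under $\mu$ (FKG, see \cite{G}).

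Consider an Ising model with non-negative fields and let $X=\sum_u a_u\sigma_u$ with $a_u\ge0$. By GHS, the second derivative of $\log\E e^{tX}$ at $t\ge0$ is at most $\sum_{u,v}a_ua_v\Gamma(u,v)$, where $\Gamma$ is the two-point function without field. Thus
\begin{equation}\label{eq:chernoff}
\P(X-\E X\ge s)\;\le\;\exp\Bigl(-\frac{s^2}{2\sum_{u,v}a_ua_v\Gamma(u,v)}\Bigr),\qquad s\ge0 .
\end{equation}

On $\Z^d$ let $\langle\cdot\rangle_\beta$ be the infinite-volume state with free boundary condition, $\Gamma_\beta$ its two-point function and $\chi(\beta)=\sum_z\Gamma_\beta(0,z)$. Let $|\cdot|$ be the maximum norm and $Q_r(y)=\{u\in\Z^d:|u-y|\le r\}$.

\begin{theorem}\label{th:known}
Let $d\ge5$. The following hold with constants $c,C>0$ that depend only on $d$.
\begin{enumerate}
\item[(i)] We have $d\beta_c\ge1$, and $\Gamma_\beta$ decays exponentially for $\beta<\beta_c$ \cite{ABF}.
\item[(ii)] Let $\phi(k)=\frac1d\sum_j\cos k_j$. For $\beta<\beta_c$ the Fourier transform of $\Gamma_\beta(0,\cdot)$ lies between $0$ and $[d\beta(1-\phi(k))]^{-1}$. For $\beta\le\beta_c$ we have $\Gamma_\beta(0,z)\le C(1+|z|)^{2-d}$ \cite{FSS,Sokal}.
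\item[(iii)] $\langle\sigma_{v_1}\sigma_{v_2}\sigma_{v_3}\sigma_{v_4}\rangle_\beta$ differs from the sum over the three pairings of the products of two-point functions by at most $2\sum_z\prod_{i=1}^4\Gamma_\beta(v_i,z)$ \cite{A}.
\item[(iv)] The magnetization at $\beta_c$ in a constant field $t>0$ is at most $Ct^{1/3}$ \cite{AF}.
\item[(v)] The two-point function of the cube $Q_r(0)$ with free boundary condition at $\beta_c$ satisfies $\sum_{|z|=r}\Gamma(0,z)\ge c$ \cite{Simon,Lieb}.
\end{enumerate}
\end{theorem}

The next result is Theorem~1.1 of \cite{BD}, applied to the matrix $(2dI-\mathrm{Adj})/(4d)$, where $\mathrm{Adj}$ is the adjacency matrix.

\begin{theorem}\label{th:BD}
The Ising model on a finite subgraph $G'$ of $\Z^d$ with arbitrary real fields satisfies \eqref{eq:LSI} with
\[
S=\frac12+2d\beta\,\exp\Bigl(4d\int_0^\beta\chi_{G'}(s)\,ds\Bigr).
\]
Here $\chi_{G'}(s)$ is the largest row sum of the zero-field two-point function of $G'$ at inverse temperature $s$.
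\end{theorem}

\section{A weighted Poincar\'e inequality}

In this section we prove the following theorem.

\begin{theorem}\label{th:poincare}
There is an absolute constant $C$ such that, for the Ising model at any $\beta>0$ on any graph with $n\ge2$ vertices and degrees at most $\Delta$, and for every $f$,
\[
\Var_\pi(f)\;\le\;\frac{C\Delta^4B}{x(1-x)}\,\log^3 n\;\,\E\bigl[W(A)^2\,\VV(A)\bigr],
\]
where $x=\tanh(\beta/2)$ and $B,W$ are from \eqref{eq:W}.
\end{theorem}

We write $A=\eta\cup\xi$ and reveal $\eta$ one closed trail at a time, in the spirit of the martingale method of Lu and Yau \cite{LY}. What remains is always an even subgraph model on a subgraph, so \eqref{eq:griffiths} applies whatever has been revealed. The trails are the backbones of \cite{A,AF}. The increments are estimated by the cycle switching of Jerrum and Sinclair \cite{JS}, which also underlies \cite{GuoJ,FGZ}. Martingale decompositions have been combined with flows before in \cite{CFJMYZ}, and cycles of even subgraphs are used to bypass critical slowing down, by a different algorithm, in \cite{Miao}.

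Fix $G$, $\beta$ and $f$. We may assume $m\ge1$. Put
\[
\psi_e(A)=|h(A\cup e)-h(A)|.
\]

\subsection{Merging two clusters}

The sum $\sum_e\psi_e(A)^2$ can be much larger than $\VV(A)$, because many edges may join the same two components. The first lemma shows that this multiplicity costs only a logarithm after averaging. Its proof adapts the cluster fluctuation argument of Aizenman, Kesten and Newman \cite{AKN}, in the martingale form used by Hutchcroft \cite{H}. For $D,K\subset E$ and $e\in D$ let
\[
U_{e,D}(K)=\E\,\psi_e\bigl(K\cup(\xi\cap D)\bigr).
\]

\begin{lemma}\label{lemma:AKN}
For all $D,K\subset E$,
\[
\sum_{e\in D}U_{e,D}(K)^2\;\le\;\frac{7\log_2(6n)}{x}\;\E\,\VV\bigl(K\cup(\xi\cap D)\bigr).
\]
\end{lemma}

\begin{proof}
Let $A=K\cup(\xi\cap D)$ and $a_e=U_{e,D}(K)$. Since $a_e=0$ for $e\in K$, we may assume $D\cap K=\varnothing$. We may also assume $\|a\|^2=\sum_e a_e^2>0$.

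If both endvertices of $e$ lie in one component of $A$, then $\psi_e(A)=0$. If $e$ joins two different components $C$ and $C'$, then $\nu(\cdot\mid A\cup e)$ has density $1+\sigma_C\sigma_{C'}$ with respect to $\nu(\cdot\mid A)$, where $\sigma_C$ is the color of $C$. In this case
\[
\psi_e(A)=\psi(C,C'):=\bigl|\E[f\sigma_C\sigma_{C'}\mid A]\bigr|.
\]
Given $A$, the products $\sigma_C\sigma_{C'}$ are centered and orthonormal, so $\sum_{\{C,C'\}}\psi(C,C')^2\le\VV(A)$. Let $a(C,C')$ be the sum of $a_e$ over the edges of $D$ between $C$ and $C'$. Then
\[
\|a\|^2=\E\sum_{\{C,C'\}}a(C,C')\,\psi(C,C')\;\le\;\Bigl(\E\sum_{\{C,C'\}}a(C,C')^2\Bigr)^{1/2}\bigl(\E\,\VV(A)\bigr)^{1/2}.
\]
It remains to show
\begin{equation}\label{eq:Q}
\E\sum_{\{C,C'\}}a(C,C')^2\;\le\;7x^{-1}\log_2(6n)\,\|a\|^2 .
\end{equation}

For $e\ne e'$ and $A'=A\setminus\{e,e'\}$, consider the second difference
\[
c(A'\cup e\cup e')-c(A'\cup e)-c(A'\cup e')+c(A').
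\]
It equals one if $e$ and $e'$ join the same two different components of $A'$, and zero otherwise. With $X_e=a_e(\ind(e\in\xi)-x)$ it follows that
\begin{equation}\label{eq:Q2}
\E\sum_{\{C,C'\}}a(C,C')^2\;\le\;\|a\|^2+x^{-2}\,\E\Bigl[c(A)\sum_{e\ne e'}X_eX_{e'}\Bigr].
\end{equation}
Give the vertex $v$ the weight $w_v=\|a\|^2/n+\sum_{e\in D:\,v\in e}a_e^2$. The total weight is $3\|a\|^2$. We have $c(A)=\sum_v w_v/w(C_v)$, where $C_v$ is the component of $v$ and $w(C_v)$ is its weight.

Explore $C_v$ by querying, one at a time, the edges of $D$ that touch the part found so far. Let $M_v$ be the sum of $X_e$ over all queried edges. Given the exploration, the other $X_e$ are independent and centered. Hence
\[
\E\Bigl[w(C_v)^{-1}\sum_{e\ne e'}X_eX_{e'}\Bigr]\;\le\;\E\bigl[M_v^2/w(C_v)\bigr].
\]
The partial sums of $M_v$ form a martingale. Stop it just before the sum of the queried $a_e^2$ would exceed $s$. This does not happen if $w(C_v)\le s$, and therefore $\E[M_v^2\,\ind(w(C_v)\le s)]\le xs$. The range $[\|a\|^2/n,\,3\|a\|^2]$ of $w(C_v)$ is covered by at most $\log_2(6n)$ intervals of the form $(s/2,s]$. Thus $\E[M_v^2/w(C_v)]\le2x\log_2(6n)$. Multiplying by $w_v$, summing over $v$ and using \eqref{eq:Q2} gives \eqref{eq:Q}.
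\end{proof}

\subsection{Technical lemmas}

For a function $F$ of edge sets we write $\nabla_bF(\zeta)=F(\zeta\cup b)-F(\zeta)$. We first estimate the effect of removing one edge from the even subgraph model.

\begin{lemma}\label{lemma:edge}
Let $e\in H\subset E$, let $y$ be an endvertex of $e$, and let $F$ be a function on the subsets of $H$. Then both $(\E_HF-\E_{H\setminus e}F)^2$ and $(\E_HF-\E_{H\setminus e}F(\cdot\cup e))^2$ are at most
\[
16\Delta B\sum_{b\in H}\sum_{z\in b}\Gamma(y,z)\sum_{\substack{\zeta\subset H\setminus b\\ \partial\zeta=y\ominus z}}\frac{x^{|\zeta|}}{Z_H}\,\bigl(\nabla_bF(\zeta)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the triple sum above with $|\nabla_bF|$ in place of $(\nabla_bF)^2$. By \eqref{eq:griffiths}, its coefficients add up to at most $\Delta B$. By the Cauchy--Schwarz inequality it is therefore enough to bound both differences by $4\Sigma$.

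We have
\[
Z_HZ_{H\setminus e}\,(\E_HF-\E_{H\setminus e}F)=\sum_{\eta,\eta'}x^{|\eta|+|\eta'|}\bigl(F(\eta)-F(\eta')\bigr),
\]
where the sum runs over even $\eta,\eta'\subset H$ with $e\in\eta\setminus\eta'$, since the terms with $e\notin\eta$ cancel. Choose a cycle $L\subset\eta\ominus\eta'$ through $e$, depending only on $\eta\ominus\eta'$. List its edges $b_1=e,b_2,\dots,b_s$ in order, starting at $y$. The map $(\eta,\eta')\mapsto(\eta'\ominus L,\eta\ominus L)$ is a weight-preserving involution of these pairs. So we may replace $F(\eta')$ by $F(\eta\ominus L)$ in the sum.

Now pass from $\eta$ to $\eta\ominus L$ by switching $b_1,\dots,b_s$ in turn. Step $j$ changes $F$ by $\pm\nabla_bF(\zeta)$, where $b=b_j$ and $\zeta=\eta\ominus P$. Here $P$ is the one of the two segments $\{b_1,\dots,b_{j-1}\}$ and $\{b_1,\dots,b_j\}$ for which $b\notin\zeta$. Let $z\in b$ be the last vertex of $P$, with $z=y$ if $P$ is empty, and put $\zeta'=\eta'\ominus P$. Then $\partial\zeta=\partial\zeta'=y\ominus z$ and $|\zeta|+|\zeta'|=|\eta|+|\eta'|$.

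The tuple $(\zeta,\zeta',b,z)$ determines $(\eta,\eta',j)$, because $\zeta\ominus\zeta'$ determines $L$, and then $b$ and $z$ determine $j$ and $P$. Summing over $\zeta'$ gives a factor of at most $Z_H\Gamma(y,z)$. Also $Z_H\le2Z_{H\setminus e}$ by \eqref{eq:griffiths}. We obtain $|\E_HF-\E_{H\setminus e}F|\le2\Sigma$.

Finally, the terms of $\Sigma$ with $b=e$ and $z=y$ show that $|\E_{H\setminus e}\nabla_eF|\le2\Sigma$. The triangle inequality completes the proof.
\end{proof}

Next we define the \emph{exploration} of an even set $\eta\subset H$ from an edge $e\in H$. Fix an order of $E$ and, for each edge, one of its endvertices. Let $u$ be the chosen endvertex of $e$. A walker starts at $u$ and examines $e$. Whenever the examined edge belongs to $\eta$, the walker crosses it. If the walker is at $u$ after an examination, the exploration is finished. Otherwise the walker examines the first unexamined edge of $H$ at its position. Such an edge exists because $\eta$ is even.

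A \emph{history} $\tau$ is a possibly empty sequence of answers that occurs at the beginning of the exploration of some even $\eta\subset H$. Let $\gamma_\tau$ be the set of crossed edges, $H_\tau$ the set of unexamined edges of $H$, and $y_\tau$ the position of the walker. The history $\tau$ occurs if and only if $\eta=\gamma_\tau\cup\zeta$ with $\zeta\subset H_\tau$ and $\partial\zeta=u\ominus y_\tau$. Thus
\begin{equation}\label{eq:history}
\P_H(\tau)=x^{|\gamma_\tau|}\,Z_{H_\tau}(u,y_\tau)/Z_H .
\end{equation}
Given a finished history $\tau$, the set $\eta\cap H_\tau$ has distribution $\P_{H_\tau}$.

\begin{lemma}\label{lemma:trail}
Let $\tau^*$ be the finished history of the exploration from $e$. For every $F$, the variance of $\E_H[F\mid\tau^*]$ is at most
\[
16\Delta^3B(1+\log m)\sum_{b\in H}\sum_{z\in b}\sum_{\substack{\theta\subset H\setminus b\\ \partial\theta=u\ominus z}}\frac{x^{|\theta|}}{Z_H}\bigl(\nabla_bF(\theta)\bigr)^2\sum_{y:\,y\conn{\theta}z}g(u,y)\,\Gamma(y,z).
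\]
\end{lemma}

\begin{proof}
We use the following observation twice.
\begin{itemize}
\item[$(*)$] For each $\theta\subset H$ and $y\in V$ there are at most $\Delta$ unfinished histories $\tau$ with $y_\tau=y$ and $\theta\setminus H_\tau=\gamma_\tau$.
\end{itemize}
Indeed, these histories are initial segments of each other, and each of them is followed by the examination of a different edge at $y$.

For every history, finished or not, define
\[
\Phi(\tau)=\E_{H_\tau}F(\gamma_\tau\cup\,\cdot\,).
\]
Let $\tau_0,\dots,\tau_N=\tau^*$ be the initial segments of $\tau^*$. Then $\Phi(\tau_0)=\E_HF$ and $\Phi(\tau_N)=\E_H[F\mid\tau^*]$. Lemma~\ref{lemma:edge} shows $(\Phi(\tau_{j+1})-\Phi(\tau_j))^2\le\Psi(\tau_j)$, where
\[
\Psi(\tau)=16\Delta B\sum_{b\in H_\tau}\sum_{z\in b}\Gamma(y_\tau,z)\sum_{\substack{\zeta\subset H_\tau\setminus b\\ \partial\zeta=y_\tau\ominus z}}\frac{x^{|\zeta|}}{Z_{H_\tau}}\bigl(\nabla_bF(\gamma_\tau\cup\zeta)\bigr)^2 .
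\]
Since $N\le m$, the Cauchy--Schwarz inequality with weights $N-j$ gives
\[
\bigl(\Phi(\tau_N)-\Phi(\tau_0)\bigr)^2\le(1+\log m)\sum_{j<N}(N-j)\,\Psi(\tau_j).
\]
Hence the variance is at most $(1+\log m)\sum_\tau R(\tau)\Psi(\tau)$. Here $\tau$ runs over the unfinished histories, and $R(\tau)$ is the sum of $\P_H(\tau')$ over all unfinished $\tau'$ that extend $\tau$ or equal it.

By \eqref{eq:history}, \eqref{eq:griffiths} and $(*)$,
\begin{align*}
R(\tau)&\le\sum_{z\in V}\frac{\Gamma(u,z)}{Z_H}\sum_{\tau':\,y_{\tau'}=z}x^{|\gamma_{\tau'}|}Z_{H_{\tau'}}\\
&\le\Delta\sum_{z\in V}\frac{\Gamma(u,z)}{Z_H}\,x^{|\gamma_\tau|}Z_{H_\tau}(y_\tau,z)
\;\le\;\Delta\,g(u,y_\tau)\,\frac{x^{|\gamma_\tau|}Z_{H_\tau}}{Z_H}.
\end{align*}
For the second inequality, note that the union of $\gamma_{\tau'}$ and an even subset of $H_{\tau'}$ has the form $\gamma_\tau\cup\zeta$ with $\zeta\subset H_\tau$ and $\partial\zeta=y_\tau\ominus z$.

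Insert this bound, and put $\theta=\gamma_\tau\cup\zeta$ and $y=y_\tau$ in each term of $\Psi(\tau)$. Then $\theta\subset H\setminus b$, $\partial\theta=u\ominus z$ and $y\conn{\theta}z$. By $(*)$, each pair $(\theta,y)$ comes from at most $\Delta$ pairs $(\tau,\zeta)$. This proves the lemma.
\end{proof}

\subsection{The result}

\begin{proof}[Proof of Theorem~\ref{th:poincare}]
Let $\eta\sim\P_E$, $\xi$ and a uniformly random ordering $e_1,\dots,e_m$ of $E$ be independent. Put $A=\eta\cup\xi$ and $F(\theta)=\E\,h(\theta\cup\xi)$. By Lemma~\ref{lemma:switch},
\begin{equation}\label{eq:split}
\Var_\pi(f)=\E\,\VV(A)+\E\Var\bigl(h(A)\mid\eta\bigr)+\Var\bigl(F(\eta)\bigr).
\end{equation}
For $D\subset E$ let $A_D=\eta\cup(\xi\setminus D)$. With $D_i=\{e_1,\dots,e_i\}$ define
\[
T_i=\E\bigl[W(A_{D_i})^2\,U_{e_i,D_i}(A_{D_i})^2\bigr].
\]
Given $D_i$ and $A_{D_i}$, the edge $e_i$ is uniform in $D_i$. Lemma~\ref{lemma:AKN} and $W(A_{D_i})\le W(A)$ therefore give
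\begin{equation}\label{eq:T}
\sum_{i=1}^mT_i\;\le\;\frac{7\log_2(6n)}{x}\,\Bigl(\sum_{i=1}^m\frac1i\Bigr)\,\E\bigl[W(A)^2\VV(A)\bigr].
\end{equation}
We bound the last two terms of \eqref{eq:split} by this sum.

First fix $\eta$ and the ordering, and reveal $\xi$ on $e_m,e_{m-1},\dots,e_1$. When $e_i$ is revealed, the conditional mean of $h(A)$ takes one of two values. Their difference $\delta$ satisfies $(1-x)|\delta|\le U_{e_i,D_i}(A_{D_i})$, and the increment has variance $x(1-x)\delta^2$. Since $W\ge1$,
\begin{equation}\label{eq:part1}
\E\Var\bigl(h(A)\mid\eta\bigr)\;\le\;\frac{x}{1-x}\sum_{i=1}^mT_i .
\end{equation}

Now reveal $\eta$ in $m$ rounds. Before round $i$, let $H$ be the set of unexamined edges and $K=\eta\setminus H$. If $e_i\in H$, explore $\eta\cap H$ from $e_i$. Otherwise do nothing. Let $\FF_i$ be generated by $e_1,\dots,e_i$ and the answers of the first $i$ rounds. Then $\eta$ is $\FF_m$-measurable. Before round $i$ we have $H\cap D_{i-1}=\varnothing$. Given $\FF_{i-1}$, the set $\eta\cap H$ has distribution $\P_H$, and $e_i$ is independent of it and uniform in $E\setminus D_{i-1}$.

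Condition on $\FF_{i-1}$ and apply Lemma~\ref{lemma:trail} to $F(K\cup\cdot)$. Fix $b\in H$, and write $D=D_{i-1}\cup b$ and $A^\theta=K\cup\theta\cup(\xi\setminus D)$. By Jensen's inequality,
\[
\bigl(\nabla_bF(K\cup\theta)\bigr)^2\;\le\;\bigl(\E\,\psi_b(K\cup\theta\cup\xi)\bigr)^2\;\le\;\E\,U_{b,D}(A^\theta)^2 .
\]
In the innermost sum of Lemma~\ref{lemma:trail} we may replace connectivity in $\theta$ by connectivity in $A^\theta$. Apart from the factor $x^{|\theta|}$, the summand then depends on $\theta$ only through $A^\theta$.

Since $H\setminus b$ is disjoint from $D$, Lemma~\ref{lemma:switch} applies on $H\setminus b$. It replaces $\theta$ by an even subset of $H\setminus b$, and adds an indicator that forces $u$ to be connected to $z$. Extend the sum to all even subsets of $H$. Then the sum over $\theta$ in Lemma~\ref{lemma:trail} is at most
\[
\E\Bigl[U_{b,D}(A_D)^2\;\ind\bigl(u\conn{A_D}z\bigr)\sum_{y:\,y\conn{A_D}z}g(u,y)\,\Gamma(y,z)\Bigm|\FF_{i-1}\Bigr].
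\]
As $\Gamma\le g$, the sum of this expression over $u\in V$ is at most $\E[W(A_D)^2U_{b,D}(A_D)^2\mid\FF_{i-1}]$.

Each $u$ is the starting vertex of at most $\Delta$ edges, and each $b$ has two endvertices. Averaging over $e_i$, the conditional variance of the $i$-th increment of the martingale $\E[F(\eta)\mid\FF_i]$ is therefore at most
\[
\frac{32\Delta^4B(1+\log m)}{m-i+1}\sum_{b\notin D_{i-1}}\E\bigl[W(A_{D_{i-1}\cup b})^2\,U_{b,D_{i-1}\cup b}(A_{D_{i-1}\cup b})^2\bigm|\FF_{i-1}\bigr].
\]
The average over $b$ is again an average over $e_i$. Taking expectations and summing over $i$ yields
\begin{equation}\label{eq:part2}
\Var\bigl(F(\eta)\bigr)\;\le\;32\Delta^4B(1+\log m)\sum_{i=1}^mT_i .
\end{equation}
The theorem follows from \eqref{eq:split}--\eqref{eq:part2} and $m\le n^2$.
\end{proof}

\section{Comparison with single-spin dynamics}

We now show that one SW step suppresses every event that is rare enough in comparison with a local logarithmic Sobolev constant. As in \cite{U,BCSV}, the link between the two dynamics is that SW isolates a given vertex with probability bounded away from zero.

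\begin{theorem}\label{th:rare}
Consider the Ising model on a graph with degrees at most $\Delta$. Let $\Lambda\subset V$, $S\ge1$, $\alpha>0$, and let $\BB$ be a family of subsets of $E$. Suppose that, for every choice of the spins outside $\Lambda$, the conditional measure on $\Lambda$ satisfies \eqref{eq:LSI} with constant $S$ and
\[
\nu\bigl(A\in\BB\mid\sigma_{V\setminus\Lambda}\bigr)\le e^{-\alpha}.
\]
Then, for every $f$,
\[
\E\bigl[(\sw f)(\sigma)^2\,\ind(A\in\BB)\bigr]\;\le\;C\,e^{-c\alpha/S}\,\|f\|_\pi^2,
\]
where $c,C>0$ depend only on $\Delta$ and an upper bound on $\beta$.
\end{theorem}

Since $|\sw f|\le\sw|f|$, we may assume that $f\ge0$ and $f\ne0$. Put $F=\sw f>0$, $F_2=\sw(f^2)\ge F^2$ and $\kappa=e^{-\beta\Delta}$. Let $I_v$ be the event that $v$ is isolated in $A$. Then $\nu(I_v\mid\sigma)\ge\kappa$. Define
\[
\delta_v(\sigma)=\E[h(A)\mid\sigma,I_v]-F(\sigma).
\]
The following lemma is an instance of the level-one inequality, with the entropy proof of \cite{IMR}.

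\begin{lemma}\label{lemma:level}
We have $\sum_{v\in V}\delta_v^2\le(\Delta+1)\kappa^{-2}F^2\log(F_2/F^2)$ pointwise.
\end{lemma}

\begin{proof}
Fix $\sigma$, let $\rho=\nu(\cdot\mid\sigma)$, and let $\rho'$ have density $h/F(\sigma)$ with respect to $\rho$. Then $|\delta_v|\le\kappa^{-1}F\,|\rho'(I_v)-\rho(I_v)|$. By Jensen's inequality, the relative entropy of $\rho'$ with respect to $\rho$ is at most $\log(\E[h^2\mid\sigma]/F^2)\le\log(F_2/F^2)$.

If $v$ runs over an independent set of $G$, the events $I_v$ are independent under $\rho$. The relative entropies of their indicators thus add up to at most $\log(F_2/F^2)$. By Pinsker's inequality, so do the numbers $(\rho'(I_v)-\rho(I_v))^2$. Finally, $V$ is a union of $\Delta+1$ independent sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rare}]
Fix the spins outside $\Lambda$. In this proof $\E$ and $\P$ refer to the conditional measure. Scale $f$ so that $\E F_2=1$. It suffices to show $\E[F^2\,\ind(A\in\BB)]\le Ce^{-c\alpha/S}$, since the theorem then follows by undoing the scaling and averaging over the outer spins. Define the non-increasing function
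\[
a(s)=\E\bigl[F^2\,\ind(F>s)\bigr]\le1 .
\]

Let $t>1$, $\varphi=\max\{F-t,0\}$ and $\tilde\delta_v=\delta_v\,\ind(F>\kappa t)$. We claim that
\begin{equation}\label{eq:trunc}
|\varphi(\sigma)-\varphi(\sigma^v)|\;\le\;|\tilde\delta_v(\sigma)|+|\tilde\delta_v(\sigma^v)| .
\end{equation}
We may assume $F(\sigma)\ge F(\sigma^v)$ and $F(\sigma)>t$. The number $\bar h=\E[h\mid\sigma,I_v]$ is the same for $\sigma$ and $\sigma^v$. If $F(\sigma^v)>\kappa t$, then \eqref{eq:trunc} is the triangle inequality. Otherwise $\bar h\le F(\sigma^v)/\kappa\le t$, and so $|\delta_v(\sigma)|\ge F(\sigma)-t=\varphi(\sigma)$. This proves the claim.

Now use \eqref{eq:trunc}, the bound $\pi(\sigma^v)\le\pi(\sigma)/\kappa$, Lemma~\ref{lemma:level} and Jensen's inequality. With a constant $C_1$ that depends only on $\Delta$ and a lower bound on $\kappa$, we get
\[
\sum_{v\in\Lambda}\E\bigl(\varphi(\sigma^v)-\varphi(\sigma)\bigr)^2
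\le C_1\E\Bigl[F^2\log\frac{F_2}{F^2}\;\ind(F>\kappa t)\Bigr]
\le C_1\,a(\kappa t)\log\frac1{a(\kappa t)} .
\]
On the other hand $\P(\varphi>0)\le t^{-2}$. Jensen's inequality thus gives
\[
\Ent(\varphi^2)\;\ge\;\E\varphi^2\,\log t^2\;\ge\;\tfrac12\,a(2t)\log t .
\]
For $t\ge e^{\alpha/8}$ we conclude from \eqref{eq:LSI} that
\[
a(2t)\;\le\;\frac{16C_1S}{\alpha}\;a(\kappa t)\log\frac1{a(\kappa t)} .
\]

Put $s_j=e^{\alpha/8}(2/\kappa)^j$ and take $t=s_j/\kappa$. For each $j\ge0$, either $a(s_j)\le e^{-\alpha/(32C_1S)}$ or $a(s_{j+1})\le a(s_j)/2$. With $j=\lfloor\alpha/(8\log(2/\kappa))\rfloor$ we have $s_j\le e^{\alpha/4}$, and therefore
\[
a(e^{\alpha/4})\;\le\;\max\bigl\{2^{-j},\,e^{-\alpha/(32C_1S)}\bigr\}.
\]
Since $\E[F^2\,\ind(A\in\BB)]\le e^{\alpha/2}e^{-\alpha}+a(e^{\alpha/4})$ and $S\ge1$, the proof is complete.
\end{proof}

\section{Rapid relaxation in high dimensions}

From now on $G$ is a subgraph of $\Z^d$ with $n\ge2$ vertices, $d\ge5$ and $0<\beta\le\beta_c$. Constants depend only on $d$ unless stated otherwise. By Griffiths' inequality and Theorem~\ref{th:known}(ii),
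\begin{equation}\label{eq:decay}
\Gamma(u,v)\le C(1+|u-v|)^{2-d},\qquad g(u,v)\le C(1+|u-v|)^{4-d},\qquad B\le C .
\end{equation}
Theorem~\ref{th:poincare} therefore reads
\begin{equation}\label{eq:poincare-lattice}
\Var_\pi(f)\;\le\;C\beta^{-1}\log^3n\;\,\E\bigl[W(A)^2\,\VV(A)\bigr].
\end{equation}
If $\beta\le\beta_c/2$, then $W(A)\le\chi(\beta_c/2)^2$ for all $A$. By \eqref{eq:dirichlet} this gives $\lambda(\sw)\ge c\beta/\log^3n$, which implies both theorems of this section. In their proofs we may thus assume $\beta\ge\beta_c/2$ and drop the factor $\beta^{-1}$.

\subsection{Local estimates}

We verify the two assumptions of Theorem~\ref{th:rare}. In the first lemma it is essential that the exponent does not grow with $d$. The bound on $\chi$ in its proof follows Aizenman \cite{A}.

\begin{lemma}\label{lemma:LSI}
Let $d\ge200$ and let $\Lambda\subset V$ be contained in a cube $Q_\ell(y)$, $\ell\ge1$. For every choice of the spins outside $\Lambda$, the conditional measure satisfies \eqref{eq:LSI} with $S=C\ell^9$.
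\end{lemma}

\begin{proof}
For $s<\beta_c$ and a neighbor $v$ of the origin, let $\vartheta(s)=\sum_z\Gamma_s(0,z)\Gamma_s(z,v)$. Let $k$ be uniform in $[-\pi,\pi]^d$, so that $\E\,\phi(k)^2=1/(2d)$. By symmetry, Theorem~\ref{th:known}(ii) and the Cauchy--Schwarz inequality,
\[
\vartheta(s)=\E\bigl[\widehat\Gamma_s(k)^2\phi(k)\bigr]\le(ds)^{-2}(2d)^{-1/2}\bigl(\E(1-\phi(k))^{-4}\bigr)^{1/2}.
\]
If $R_1,\dots,R_d$ are independent standard exponential variables, independent of $k$, then $Y=\sum_jR_j(1-\cos k_j)$ is chi-squared with $d$ degrees of freedom, and $\E[Y\mid k]=d(1-\phi(k))$. By Jensen's inequality,
\[
\E(1-\phi(k))^{-4}\le\E(Y/d)^{-4}=\frac{d^4}{(d-2)(d-4)(d-6)(d-8)}\le2 .
\]
Since $\vartheta$ is increasing and $d\beta_c\ge1$, we get $\vartheta(s)\le d^{-1/2}\le1/9$ for all $s<\beta_c$.

Below $\beta_c$ the susceptibility can be differentiated term by term. Theorem~\ref{th:known}(iii) gives
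\[
\chi'(s)=\frac12\sum_{z}\sum_{\{u,v\}}\Bigl(\langle\sigma_0\sigma_z\sigma_u\sigma_v\rangle_s-\Gamma_s(0,z)\Gamma_s(u,v)\Bigr)\;\ge\;d\,\chi(s)^2\bigl(1-\vartheta(s)\bigr),
\]
where $\{u,v\}$ runs over the edges of $\Z^d$. Integrating the derivative of $1/\chi$ from $s$ to $\beta_c$ shows $\chi(s)\le9/(8d(\beta_c-s))$.

The conditional measure is an Ising model with fields on the subgraph $G'$ of $G$ induced by $\Lambda$. We have $\chi_{G'}(s)\le\min\{\chi(s),C\ell^2\}$. Splitting the integral at distance $\ell^{-2}$ from $\beta_c$, we find
\[
4d\int_0^{\beta_c}\chi_{G'}(s)\,ds\le9\log\ell+C .
\]
Now apply Theorem~\ref{th:BD}.
\end{proof}

\begin{lemma}\label{lemma:plus}
Let $m_\ell$ be the expected spin at the origin in $Q_\ell(0)$ with plus boundary condition at $\beta_c$. Then $m_\ell\le C\ell^{-1/4}$ for all $\ell\ge1$.
\end{lemma}

\begin{proof}
Let $Q=Q_{\ell/2}(0)$ and $M=\sum_{v\in Q}\sigma_v$. Write $\langle\cdot\rangle^+$ and $\langle\cdot\rangle^0$ for the critical measures on $Q$ with plus and free boundary condition. Since $Q\subset Q_\ell(v)$ for $v\in Q$, Griffiths' inequality gives $\langle\sigma_v\rangle^+\ge m_\ell$. For $t>0$ we obtain
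\[
t|Q|\,m_\ell\le\log\langle e^{tM}\rangle^+\le C\ell^{d-1}+\log\langle e^{tM}\rangle^0\le C\ell^{d-1}+C|Q|\,t^{4/3}.
\]
For the last step, note that the derivative of $\log\langle e^{tM}\rangle^0$ is the mean of $M$ in the field $t$. This is at most $C|Q|t^{1/3}$ by Griffiths' inequality and Theorem~\ref{th:known}(iv). Now take $t=\ell^{-3/4}$.
\end{proof}

For $y\in V$ and $r\in\mathbb N$, let $\BB_{y,r}$ be the family of all $A\subset E$ in which the component of $y$ has more than $r^{d-5}$ vertices in $Q_r(y)$.

\begin{lemma}\label{lemma:thick}
There is $C_0=C_0(d)\ge1$ such that, with $\ell=\lceil C_0r^{20}\rceil$ and $\Lambda=V\cap Q_{r+\ell}(y)$,
\[
\nu\bigl(A\in\BB_{y,r}\mid\sigma_{V\setminus\Lambda}\bigr)\;\le\;4\exp\bigl(-c\,r^{d-12}\bigr)
\]
for every choice of the spins outside $\Lambda$.
\end{lemma}

\begin{proof}
Let $G^*$ be the multigraph on $\Lambda\cup\{v^*\}$ that arises from $G$ by identifying all vertices outside $\Lambda$ with a new vertex $v^*$ and deleting the loops. Let $\mu^*$ be its random-cluster measure, and let $A^*$ be the set of edges of $A$ with an endvertex in $\Lambda$.

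Given the outer spins, $A^*$ has distribution $\mu^*$ conditioned on the decreasing event that no path of $A^*$ in $G$ joins two outer vertices of different colors. If $A\in\BB_{y,r}$, then the component of $y$ in $G^*$ also has more than $r^{d-5}$ vertices in $Q_r(y)$. Call this increasing event $\BB^*$. By FKG it suffices to bound $\mu^*(\BB^*)$.

Sample from $\mu^*$, color the component of $v^*$ with $+1$, and color the other components uniformly. The result has distribution $\pi^+$, the measure $\pi$ conditioned on plus spins outside $\Lambda$. Let $M=\sum_{v\in V\cap Q_r(y)}\sigma_v$. The component of $y$ is colored $+1$ with probability at least $1/2$. Independently, the other components contribute a non-negative amount to $M$ with probability at least $1/2$. Hence
\[
\mu^*(\BB^*)\le4\,\pi^+(M>r^{d-5}).
\]
By Griffiths' inequality and Lemma~\ref{lemma:plus}, the mean of $M$ under $\pi^+$ is at most $(2r+1)^dm_\ell$. This is at most $r^{d-5}/2$ if $C_0$ is large. By \eqref{eq:decay}, the sum of $\Gamma(u,v)$ over $u,v\in V\cap Q_r(y)$ is at most $Cr^{d+2}$. The lemma now follows from \eqref{eq:chernoff} with $s=r^{d-5}/2$.
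\end{proof}

\subsection{The spectral gap}

We are ready to prove the main result.

\begin{theorem}\label{th:main}
Let $d\ge200$. There is $c=c(d)>0$ such that the SW dynamics for the Ising model on any subgraph of $\Z^d$ with $n\ge2$ vertices satisfies
\[
\lambda(\sw)\;\ge\;\frac{c\,\beta}{\log^4 n}\qquad\text{for all } 0<\beta\le\beta_c .
\]
\end{theorem}

\begin{proof}
We may assume $\beta\ge\beta_c/2$ and $\lambda:=\lambda(\sw)\le1/2$. Let $f$ be an eigenfunction with eigenvalue $1-\lambda$, mean zero and $\|f\|_\pi=1$. Then $f^2\le4(\sw f)^2$ and $\E\,\VV(A)=\lambda$.

Put $r_0=(C_2\log n)^{1/8}$ with a large constant $C_2$. Let $\BB$ be the union of the families $\BB_{y,r}$ over $y\in V$ and all powers of two $r$ with $r_0\le r\le n$. By Lemmas~\ref{lemma:LSI} and~\ref{lemma:thick}, Theorem~\ref{th:rare} applies to each of them with $S=Cr^{180}$ and $\alpha=cr^{d-12}$. Since $d\ge200$, we have $\alpha/S\ge cr^8\ge cC_2\log n$. There are at most $n^2$ such families, so
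\begin{equation}\label{eq:bad}
\E\bigl[f^2\,\ind(A\in\BB)\bigr]\;\le\;C\,n^{2-cC_2},
\end{equation}
where $c$ and $C$ do not depend on $C_2$.

Suppose $A\notin\BB$. Then for each $y$ and each power of two $r\ge r_0$, the component of $y$ has at most $r^{d-5}$ vertices in $Q_r(y)$. For $r>n$ this is trivial. By \eqref{eq:decay},
\[
W(A)\;\le\;C\sum_{|u|\le r_0}(1+|u|)^{4-d}+C\sum_{r=2^j\ge r_0}r^{4-d}\,r^{d-5}\;\le\;Cr_0^4 .
\]
For $A\in\BB$ we use $W(A)\le n^2$ and $\VV(A)\le\E[f^2\mid A]$. From \eqref{eq:poincare-lattice} and \eqref{eq:bad} we obtain
\[
1\;\le\;C\log^3n\,\bigl(C_2\,\lambda\log n+n^{6-cC_2}\bigr).
\]
If $C_2$ is large enough, the second term contributes at most $1/2$ for all $n\ge2$. This proves the theorem.
\end{proof}

\begin{corollary}\label{coro:box}
Let $d\ge200$. On the box $\{1,\dots,L\}^d$ with free boundary condition at $\beta=\beta_c$ we have $z=0$, and there is $c=c(d)>0$ such that
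\[
\lambda(\sw)\;\ge\;\frac{c\,L}{\log^4L}\;n\,\lambda(\hb),\qquad n=L^d,\ L\ge2 .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th:main} gives $c\log^{-4}L\le\lambda(\sw)\le1$, so $z=0$. The total magnetization $M$ satisfies $\langle M,(I-\hb)M\rangle_\pi\le1$, and hence $\lambda(\hb)\le1/\Var_\pi(M)$. Apply Theorem~\ref{th:known}(v) and Griffiths' inequality to every cube $Q_r(v)$, $r\ge0$, that is contained in the box. There are at least $cnL$ such pairs $(v,r)$, so $\Var_\pi(M)\ge cnL$.
\end{proof}

\subsection{Bounded observables}

The large dimension was needed only for \eqref{eq:bad}. For bounded functions the probability of a thick cluster can be used directly.

\begin{theorem}\label{th:weak}
Let $d\ge11$ and $k\ge1$. There is $c=c(d,k)>0$ such that, for the Ising model on any subgraph of $\Z^d$ with $n\ge2$ vertices, any $0<\beta\le\beta_c$ and any $f$ with $|f|\le1$,
\[
\Var_\pi(\sw^tf)\;\le\;\exp\Bigl(-\frac{c\beta\,t}{\log^4n}\Bigr)\Var_\pi(f)+n^{-k}\qquad\text{for all }t\in\mathbb N .
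\]
\end{theorem}

\begin{proof}
Again assume $\beta\ge\beta_c/2$. Fix $y\in V$ and let $X=\sum_ug(u,y)\sigma_u$. Since $d\ge11$, \eqref{eq:decay} gives $\sum_{u,v}g(u,y)g(v,y)\Gamma(u,v)\le C$. If the sum of $g(u,y)$ over the component of $y$ in $A$ exceeds $s$, then $X>s$ with conditional probability at least $1/4$. By \eqref{eq:chernoff} and a union bound over $y$,
\[
\mu(W>s)\le4n\,e^{-cs^2}.
\]
Take $s^2$ to be a large multiple of $\log n$. Then \eqref{eq:poincare-lattice}, \eqref{eq:dirichlet} and $W\le n^2$ show that, with $T=C(d,k)\log^4n\ge1$,
\[
\Var_\pi(\varphi)\;\le\;T\,\langle\varphi,(I-\sw)\varphi\rangle_\pi+n^{-k}\qquad\text{whenever }|\varphi|\le1 .
\]
Apply this to $\varphi=\sw^tf$ and write $v_t=\Var_\pi(\sw^tf)$. Since the eigenvalues of $\sw$ lie in $[0,1]$, we have $\langle\varphi,(I-\sw)\varphi\rangle_\pi\le v_t-v_{t+1}$. Hence $v_{t+1}-n^{-k}\le(1-1/T)(v_t-n^{-k})$, and the claim follows by induction.
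\end{proof}

\begin{remark}
The free boundary condition enters through \eqref{eq:decay}. Wiring the boundary or closing the box to a torus adds connections, and Griffiths' inequality no longer bounds the two-point function by that of $\Z^d$. Our results are therefore compatible with a positive exponent on tori, as suggested by the complete graph. We do not know whether the logarithms in Theorem~\ref{th:main} are necessary, nor the smallest dimension in which it holds.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{A} M. Aizenman, \emph{Geometric analysis of $\varphi^4$ fields and Ising models I, II}, Comm. Math. Phys. 86 (1982), 1--48.

\bibitem{ABF} M. Aizenman, D. J. Barsky and R. Fern\'andez, \emph{The phase transition in a general class of Ising-type models is sharp}, J. Statist. Phys. 47 (1987), 343--374.

\bibitem{AF} M. Aizenman and R. Fern\'andez, \emph{On the critical behavior of the magnetization in high-dimensional Ising models}, J. Statist. Phys. 44 (1986), 393--454.

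\bibitem{AKN} M. Aizenman, H. Kesten and C. M. Newman, \emph{Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation}, Comm. Math. Phys. 111 (1987), 505--531.

\bibitem{BD} R. Bauerschmidt and B. Dagallier, \emph{Log-Sobolev inequality for near critical Ising models}, Comm. Pure Appl. Math. 77 (2024); arXiv:2202.02301.

\bibitem{BCSV} A. Blanca, P. Caputo, A. Sinclair and E. Vigoda, \emph{Spatial mixing and non-local Markov chains}, arXiv:1708.01513.

\bibitem{BGPZ} A. Blanca, R. Gheissari, H. Park and X. Zhang, \emph{Rapid mixing of Potts Glauber dynamics throughout uniqueness}, arXiv:2610.42059.

\bibitem{CFJMYZ} X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin and X. Zhang, \emph{Faster mixing of the Jerrum--Sinclair chain}, Proc. FOCS 2025.

\bibitem{DSS} J. Ding, J. Song and R. Sun, \emph{A new correlation inequality for Ising models with external fields}, Probab. Theory Related Fields 186 (2023), 477--492.

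\bibitem{ES} R. G. Edwards and A. D. Sokal, \emph{Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm}, Phys. Rev. D 38 (1988), 2009--2012.

\bibitem{FGZ} W. Feng, H. Guo and Y. Zhang, \emph{An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models}, arXiv:2609.26197.

\bibitem{FSS} J. Fr\"ohlich, B. Simon and T. Spencer, \emph{Infrared bounds, phase transitions and continuous symmetry breaking}, Comm. Math. Phys. 50 (1976), 79--95.

\bibitem{GHS} R. B. Griffiths, C. A. Hurst and S. Sherman, \emph{Concavity of magnetization of an Ising ferromagnet in a positive external field}, J. Math. Phys. 11 (1970), 790--795.

\bibitem{G} G. Grimmett, \emph{The Random-Cluster Model}, Springer, 2006.

\bibitem{GrJ} G. Grimmett and S. Janson, \emph{Random even graphs}, Electron. J. Combin. 16 (2009), R46.

\bibitem{GuoJ} H. Guo and M. Jerrum, \emph{Random cluster dynamics for the Ising model is rapidly mixing}, Ann. Appl. Probab. 28 (2018), 1292--1313.

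\bibitem{H} T. Hutchcroft, \emph{Locality of the critical probability for transitive graphs of exponential growth}, Ann. Probab. 48 (2020), 1352--1371.

\bibitem{IMR} R. Impagliazzo, C. Moore and A. Russell, \emph{An entropic proof of Chang's inequality}, SIAM J. Discrete Math. 28 (2014), 173--176.

\bibitem{JS} M. Jerrum and A. Sinclair, \emph{Polynomial-time approximation algorithms for the Ising model}, SIAM J. Comput. 22 (1993), 1087--1116.

\bibitem{Lieb} E. H. Lieb, \emph{A refinement of Simon's correlation inequality}, Comm. Math. Phys. 77 (1980), 127--135.

\bibitem{LNNP} Y. Long, A. Nachmias, W. Ning and Y. Peres, \emph{A power law of order 1/4 for critical mean-field Swendsen--Wang dynamics}, Mem. Amer. Math. Soc. 232 (2014); arXiv:1107.2970.

\bibitem{LY} S. L. Lu and H.-T. Yau, \emph{Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics}, Comm. Math. Phys. 156 (1993), 399--433.

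\bibitem{Miao} T. Miao, \emph{Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold}, arXiv:2611.04786.

\bibitem{OS} G. Ossola and A. D. Sokal, \emph{Dynamic critical behavior of the Swendsen--Wang algorithm for the three-dimensional Ising model}, arXiv:hep-lat/0402019.

\bibitem{RTK} T. S. Ray, P. Tamayo and W. Klein, \emph{Mean-field study of the Swendsen--Wang dynamics}, Phys. Rev. A 39 (1989), 5949--5953.

\bibitem{Simon} B. Simon, \emph{Correlation inequalities and the decay of correlations in ferromagnets}, Comm. Math. Phys. 77 (1980), 111--126.

\bibitem{Sokal} A. D. Sokal, \emph{An alternate constructive approach to the $\varphi^4_3$ quantum field theory, and a possible destructive approach to $\varphi^4_4$}, Ann. Inst. H. Poincar\'e A 37 (1982), 317--398.

\bibitem{SW} R. H. Swendsen and J.-S. Wang, \emph{Nonuniversal critical dynamics in Monte Carlo simulations}, Phys. Rev. Lett. 58 (1987), 86--88.

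\bibitem{U} M. Ullrich, \emph{Rapid mixing of Swendsen--Wang dynamics in two dimensions}, Dissertationes Math. 502 (2014); arXiv:1212.4908.

\end{thebibliography}
\end{document}
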